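# Nonparametric network recovery from cascades with arbitrary delay laws

Claude

*Autonomous unpublished manuscript*

> From the infection times of independent cascades on a network with $n$ nodes and degree at most $\Delta$, we determine which arcs can be recovered when the laws of the transmission delays are unknown. An arc that carries the infection with probability $\pi$ cannot be found from $o(1/\pi)$ cascades. For atomless, mutually comparable laws we prove that this is the only obstruction, up to polynomial factors: $\mathrm{poly}(\Delta/\pi)\log n$ cascades suffice, in polynomial time, with no incoherence, correlation decay or smoothness condition. We then classify all delay laws by the number of cascades needed to recover a connected graph of bounded degree. If $a$ and $b$ are the endpoints of the support, this number is $\Theta(\log n)$ when $b>2a$ and $\Theta(n\log n)$ otherwise. We also identify exactly the laws for which the dependence on $\Delta$ is polynomial. The estimator learns each node's survival function by racing its observed infection time against a simulated one.

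## 1. Introduction

Contagions often reveal when each individual was affected but not by whom. Health agencies record onset dates without contacts, and online platforms record when a story was repeated without recording where it was read. Network inference is the task of reconstructing the hidden links from such records, called traces [9, 10].

This paper gives a condition for recovering a network from few traces that is both necessary and sufficient, up to polynomial factors. Daneshmand et al. [5] asked which networks are hard to recover, and what kind of cascades, and how many, are needed. They proved that $O(\Delta^3\log n)$ traces suffice for a known parametric family of delay laws, provided the Hessian of the likelihood satisfies eigenvalue and incoherence conditions. In discrete time, Netrapalli and Sanghavi [17] assume correlation decay, and Pouget-Abadie and Horel [18] assume a restricted eigenvalue condition. These are all sufficient conditions.

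The closest unconditional results are those of Abrahao et al. [1]. They recover every connected graph from $O(\Delta^9\log^2\Delta\,\log n)$ traces when the delays are exponential. For other laws their guarantee is $O(n\Delta\log n)$, obtained by reading only the first transmission of each cascade. Later work treats noisy observations [11] and the recovery of particular features of the network [6, 16]. Du et al. [7] estimate unknown delay laws with kernels. To our knowledge, it has remained open which laws allow every connected bounded-degree graph to be recovered from $O(\log n)$ traces, even for the Rayleigh and power laws used in [9].

### 1.1. Cascade framework

Let $G$ be a directed graph on $n\ge2$ nodes whose in-degrees and out-degrees are at most $\Delta\le n$. In each cascade one source is drawn from an arbitrary fixed distribution. Independently, each arc $e$ receives an independent delay $\tau_e\in(0,\infty]$, with $F_e(s)=\mathbb P(\tau_e\le s)$ for real $s$. An infinite delay is a failed transmission.

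Fix a known horizon $H\in(0,\infty]$. The infection time $T_v$ is the shortest-path distance from the source to $v$ if that distance is at most $H$, and is $\infty$ otherwise. We observe independent copies of the trace $(T_v)_v$. Throughout, $t$ denotes a finite time and $F_e(-\infty)=0$.

Say that the arc $(u,v)$ is *used* if $u$ is the unique node that infects $v$. This has probability

$$
\pi_{uv}=\mathbb P\big(T_v=T_u+\tau_{uv}<\infty,\ \ T_v<T_w+\tau_{wv}\text{ for every other }w\to v\big). \tag{1}
$$

Deleting unused arcs that enter distinct nodes leaves the trace unchanged. Indeed, every infected node other than the source keeps an arc that attains its infection time, and the claim follows by induction in the order of infection.

Each node poses a survival problem whose covariates are the infection times of the others. For $w\ne v$, let $T^v_w$ be the infection time of $w$ when the arcs leaving $v$ are deleted. A path through $v$ reaches further nodes strictly after $v$, so

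$$
T^v_w=T_w\quad\text{whenever either is at most }T_v. \tag{2}
$$

Let $\mathcal G_v$ be generated by the source and the delays on arcs not incident to $v$. It determines every $T^v_w$. If $v$ is not the source, then $\mathbb P(T_v>t\mid\mathcal G_v)$ equals

$$
S(t)=\prod_{w\to v}\big\{1-F_{wv}(t\wedge H-T^v_w)\big\}. \tag{3}
$$

If $v$ is the source, all $T^v_w$ are infinite and (3) defines $S\equiv1$.

### 1.2. The usual losses are unavailable for general delay laws

The function $-\log S$ is additive over the in-neighbours of $v$, which is the basis of the likelihood method of [9]. A general law has no density, however, and its translates can be mutually singular. When the law is unknown there is no dominating measure with which to write a likelihood.

Least squares regression of $I(T_v>t)$ on the covariates needs no density, but it needs the covariates after time $T_v$. By then $v$ may have infected other nodes, and (2) no longer identifies them. We therefore need an update rule that uses no density and stops looking at time $T_v$.

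### 1.3. Contributions of the paper

Proposition 1 in Section 2 supplies such a rule. Simulate an infection time from a candidate survival function, and record whether it or the observed time comes first. On average the outcome points towards the truth, by an amount at least cubic in the Kolmogorov distance. No continuity is required.

Section 3 establishes the guarantees. The resulting estimator knows only $\Delta$ and $H$, and with high probability it reports no false arc, whatever the laws. For atomless comparable laws it finds every arc with $\pi_{uv}\ge\pi$ from $\mathrm{poly}(\Delta/\pi)\log n$ traces. Order $1/\pi_{uv}$ traces are necessary for any method (Proposition 3).

Section 4 treats connected undirected graphs with a common law $F$, whose support has endpoints $a\le b$. Proposition 4 gives the following exhaustive classification of the number of traces needed.

| Delay law | Examples | Traces |
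|---|---|---|
| $a=0$, and $\log F(t/2)/\log F(t)$ is bounded as $t\downarrow0$ | exponential, Rayleigh, gamma, log-normal | $\Delta^{\Theta(1)}\log n$ |
| $a=0$, and this ratio is unbounded | $F(t)=\exp(-e^{1/t})$ near $0$ | $e^{o(\Delta)}\log n$, not polynomial in $\Delta$ |
| $0<2a<b$ | Pareto, geometric, uniform on $[1,3]$ | $e^{\Theta(\Delta)}\log n$ |
| $b\le2a$ | constant, uniform on $[1,2]$ | $\Theta(n\log n)$ for fixed $\Delta$ |

Several ingredients have precedents. Comparing survival times by the sign of their difference goes back to Gehan [8]. Lee, Chen and Ishwaran [14] fit hazards with time-dependent covariates by small updates over step functions, using the likelihood and a bounded hazard. Residual-driven updates appear in Kakade et al. [12], and Klivans and Meka [13] combine them with multiplicative weights to learn graphical models. Refitting without one covariate is as in Lei et al. [15], and local resampling of delays is a standard device in first-passage percolation [3].

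Section 5 discusses limitations. Proposition 1 is proved in the text, and the other proofs are collected in the Appendix.

## 2. The race estimator

We first define the candidate survival functions for a fixed node $v$. We then prove the inequality that drives the updates, and state the algorithm.

### 2.1. Specifying the candidates

For $w\ne v$ and $0<s<\infty$, the *stump* $(w,s)$ is the function

$$
\psi_{w,s}(t)=I(T^v_w+s\le t\wedge H).
$$

A *dictionary* is a finite set of stumps together with the zero function. Non-negative weights $\theta$ on a dictionary define

$$
K_\theta(t)=\sum_j\theta_j\psi_j(t),\qquad S_\theta(t)=e^{-K_\theta(t)}. \tag{4}
$$

By (2), these functions can be computed from the trace for all $t\le T_v$.

### 2.2. An inequality for races

A product with $\operatorname{sgn}(T-\hat T)$ is taken to be zero when $T=\hat T$, including when both are infinite.

**Proposition 1.** *Let $K,\hat K$ be bounded, non-decreasing, right-continuous functions on $[0,\infty)$ that vanish at $0$. Let $T,\hat T\in(0,\infty]$ be independent, with survival functions $e^{-K}$ and $e^{-\hat K}$. Then*

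$$
\mathbb E\Big[\operatorname{sgn}(T-\hat T)\,(\hat K-K)(T\wedge\hat T)\Big]\ \ge\ \frac1{17}\sup_t\big|e^{-K(t)}-e^{-\hat K(t)}\big|^3. \tag{5}
$$

*Proof.* Put $Z=\hat K-K$ and $V=\hat K+K$. The left side of (5) is $\int Z\,d\nu$, where

$$
\nu(dt)=\mathbb P(\hat T\in dt,\ T>t)-\mathbb P(T\in dt,\ \hat T>t).
$$

Off the jump set of $V$ we have $d\nu=e^{-V}dZ$. If $K$ and $\hat K$ jump at $t$ by $c$ and $\hat c$, then

$$
\nu(\{t\})=e^{-V(t-)}\big\{(1-e^{-\hat c})e^{-c}-(1-e^{-c})e^{-\hat c}\big\}=e^{-V(t-)}(e^{-c}-e^{-\hat c}).
$$

We use $V$ as a clock. Since $|Z(t)-Z(t')|\le|V(t)-V(t')|$, the relation $z(V(t))=Z(t)$ defines a 1-Lipschitz function on the closure of the range of $V$. A jump leaves a gap $(V(t-),V(t))$ of length $2(c\wedge\hat c)+|\hat c-c|$. On this gap let $z$ be constant for a length $c\wedge\hat c$, have slope $\operatorname{sgn}(\hat c-c)$ for a length $|\hat c-c|$, and be constant afterwards. Then $z$ is 1-Lipschitz on $[0,V(\infty)]$, with $z(0)=0$, and

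$$
\int_{V(t-)}^{V(t)}e^{-r}z'(r)\,dr=\operatorname{sgn}(\hat c-c)\,e^{-V(t-)-c\wedge\hat c}\big(1-e^{-|\hat c-c|}\big)=\nu(\{t\}).
$$

For $0<r<V(\infty)$ let $t(r)=\inf\{t:V(t)\ge r\}$. This map sends the measure $z'(r)dr$ to $dZ$, because $\int_0^{V(t)}z'=Z(t)$. Also $V(t(r))=r$ whenever $V$ is continuous at $t(r)$. Together with the last display, these facts show that the map sends $e^{-r}z'(r)dr$ to $\nu$.

For almost every $r$ outside the gaps, $Z(t(r))=z(r)$. Within a gap, $z$ moves monotonically to its final value $Z(t(r))$. Hence $\{Z(t(r))-z(r)\}z'(r)\ge0$ almost everywhere, and integration by parts gives

$$
\int Z\,d\nu\ \ge\ \int_0^{V(\infty)}e^{-r}z(r)z'(r)\,dr\ \ge\ \frac12\int_0^{V(\infty)}e^{-r}z(r)^2\,dr.
$$

Fix $t$, and put $k=K(t)\wedge\hat K(t)$ and $y=|Z(t)|\wedge1$. Since $V(t)=2k+|Z(t)|$, the Lipschitz property gives $|z(2k+x)|\ge x$ for $0\le x\le y$. The right side above is therefore at least

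$$
\frac{e^{-2k-1}y^3}{6}\ge\frac{(e^{-k}y)^3}{6e}.
$$

Finally, $|e^{-K(t)}-e^{-\hat K(t)}|=e^{-k}(1-e^{-|Z(t)|})\le e^{-k}y$ and $6e<17$. ∎

### 2.3. The recovery procedure

To race a candidate $\theta$ against a trace, draw an independent standard exponential variable $\xi$ and set $\hat T=\inf\{t:K_\theta(t)\ge\xi\}$. The *score* of dictionary element $j$ is

$$
g_j=\operatorname{sgn}(T_v-\hat T)\,\psi_j(T_v\wedge\hat T)\in\{-1,0,1\}. \tag{6}
$$

Computing it requires $K_\theta$ and $\psi_j$ only up to time $T_v$. If the simulated infection comes first, the update below lowers the weights of the stumps active at that moment. If the observed infection comes first, it raises them.

**Algorithm 1. Network recovery by races.**

*Input:* $2m$ traces, the degree bound $\Delta$, and $\delta\in(0,1)$.

1. Set
$$
\varepsilon=\sqrt{8\log(nm/\delta)/m},\qquad L=\log(\Delta/\varepsilon),\qquad B=\Delta L.
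$$
If $\varepsilon>1/e$, report no arcs and stop.

2. Use the first $m$ traces as a pilot sample. For each $v$, form the dictionary $\mathcal D_v$ of all stumps $(w,s)$ such that $s=T_v-T_w\in(0,\infty)$ in some pilot trace. For $u\ne v$, obtain $\mathcal D_v^{-u}$ by removing the stumps of $u$.

3. For each of these dictionaries, start from equal weights $\theta_1$ with sum $B$. For $i=1,\dots,m$, race $\theta_i$ against the $i$-th remaining trace, obtain the scores $g_i$, and set
$$
\theta_{i+1,j}=B\,\frac{\theta_{i,j}e^{-\varepsilon g_{i,j}}}{\sum_k\theta_{i,k}e^{-\varepsilon g_{i,k}}}.
$$

4. Write $\theta_i$ and $\theta_i^{-u}$ for the iterates on $\mathcal D_v$ and $\mathcal D_v^{-u}$. Evaluating the $i$-th term on the $i$-th remaining trace, compute
$$
Q_{uv}=\frac1m\sum_{i=1}^m\ \sup_{t\le T_v}\big|S_{\theta_i}(t)-S_{\theta_i^{-u}}(t)\big|^3.
$$

5. Report $(u,v)$ if $Q_{uv}>1100B\varepsilon$.

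There are $n^2$ dictionaries, each with at most $nm$ elements, and the suprema are found by sorting. The algorithm thus uses $O(n^3m^2\log(nm))$ exact operations on real numbers.

## 3. Recovery guarantees

Algorithm 1 avoids false arcs with no condition on the laws. To show that it finds the arcs that are used, we impose two conditions.

**Assumption 1.** For some $\kappa\ge1$, we have $F_e(s)\le\kappa F_{e'}(s)$ for all $s$ and all arcs $e,e'$ that share a node.

**Assumption 2.** Every $F_e$ is continuous on the real line. Mass at infinity is allowed.

A common law satisfies Assumption 1 with $\kappa=1$. Any family $F_e=1-(1-F)^{\lambda_e}$ satisfies it with $\kappa=\max\lambda_e/\min\lambda_e$. This includes the exponential, Rayleigh and power-law models with arc-dependent rates in [5, 9].

### 3.1. Strategy for establishing the guarantees

For fixed weights and a fresh trace, define the risk

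$$
R(\theta)=\mathbb E\sup_t|S_\theta(t)-S(t)|^3 .
$$

Define the *visibility* of an arc $(u,v)$ by

$$
\gamma_{uv}=\inf_\theta\ \mathbb E\sup_{t\le T_v}|S_\theta(t)-S(t)|^3, \tag{7}
$$

where the infimum is over all weights on all dictionaries containing no stump of $u$.

If $(u,v)$ is absent, both runs in step 4 will have small risk, so they agree. If it is present, the run without $u$ errs by at least $\gamma_{uv}$. To bound the risk, let $\mathbb E_i$ denote expectation given everything before round $i$. For comparison weights $\theta^*$, put $\zeta_i=g_i\cdot(\theta_i-\theta^*)$. Then

$$
\frac1{17m}\sum_iR(\theta_i)
=\underbrace{\frac1m\sum_i\Big\{\frac{R(\theta_i)}{17}-\mathbb E_i\zeta_i\Big\}}_{\text{(I)}}
+\underbrace{\frac1m\sum_i(\mathbb E_i\zeta_i-\zeta_i)}_{\text{(II)}}
+\underbrace{\frac1m\sum_i\zeta_i}_{\text{(III)}}. \tag{8}
$$

Term (II) is a martingale average and term (III) is the regret of exponential weights, so standard bounds apply to both. It remains to bound (I) from above and the visibility from below.

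### 3.2. Bounding (I) using the pilot sample

The pilot sample places stumps wherever a delay law has appreciable mass at lags when $v$ is often still uninfected. Combined with Proposition 1, this gives the following.

**Lemma 1.** *Let the laws be arbitrary and $\varepsilon\le1/e$. With probability at least $1-\delta/2$ over the pilot sample, every $v$ has weights $\theta^*$ on $\mathcal D_v$ with these properties. They sum to $B$ and are supported on the zero function and the stumps of the in-neighbours of $v$. For all weights $\theta$ on $\mathcal D_v$ with sum $B$, the scores from racing $\theta$ against a fresh trace satisfy*

$$
\mathbb E\{g\cdot(\theta-\theta^*)\}\ge R(\theta)/17-6B\varepsilon .
$$

### 3.3. Bounding the visibility using resampling

An arc $(u,v)$ is visible if the infection of $u$ can be moved earlier without affecting any other node for a while. Fix $0<\beta<\infty$. Let $X_u=\min_{x\to u}T_x$ be the time at which $u$ is first exposed, with the convention $X_u=-\beta$ if $u$ is the source. Define

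$$
\rho_{uv}(\beta)=\mathbb P\big(\text{every arc incident to }u\text{ has delay}>\beta,\ \ X_u+2\beta<T_v\wedge H\big). \tag{9}
$$

**Lemma 2.** *Under Assumption 1, every arc $(u,v)$ and every $\beta$ satisfy*

$$
\gamma_{uv}\ge\frac{\{F_{uv}(\beta)\,\rho_{uv}(\beta)\}^4}{128\,\kappa}.
$$

### 3.4. Formal statements of the guarantees

Below, $C$ denotes a universal constant that may change between statements.

**Proposition 2 (Arbitrary laws).** *With probability at least $1-\delta$, Algorithm 1 reports only arcs of $G$, and it reports every arc with $\gamma_{uv}\ge\gamma$ for any $\gamma\in(0,1]$ such that*

$$
m\ge C(\Delta/\gamma)^2\log^3(2\Delta/\gamma)\,\log(n/\delta). \tag{10}
$$

Our main result replaces visibility by the probability of use.

**Proposition 3 (Recovery is governed by use).**

*(a) Suppose Assumptions 1 and 2 hold, let $\pi\in(0,1]$, and let*

$$
m\ge C(\kappa\Delta/\pi)^{17}\log(n/\delta).
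$$

*With probability at least $1-\delta$, Algorithm 1 reports only arcs of $G$ and reports every arc with $\pi_{uv}\ge\pi$.*

*(b) Let the laws be arbitrary and let $e$ be an arc of $G$. Suppose an estimator based on $\ell$ traces reports $e$ with probability at most $1/3$ when the network is $G-e$. Then it reports $e$ with probability at most $1/3+\ell\pi_e$ when the network is $G$.*

Call an estimator *sound* if, on every network of degree at most $\Delta$, it reports no false arc with probability at least $2/3$. Consider networks satisfying both assumptions with $\kappa$ and $\Delta$ polylogarithmic in $n$. Proposition 3 shows that a sound estimator can recover them from polylogarithmically many traces if and only if $1/\min_e\pi_e$ is polylogarithmic.

**Remark 1.** Neither assumption can simply be dropped from (a). Let a fixed source point to $u$ and $u'$, and let all delays equal $1$. Attaching $v$ to $u$ or to $u'$ gives the same trace, although every arc is always used.

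For Assumption 1, let the source point to $u$, and let $u$ point to $u'$ with a continuous delay at most $\eta$. Attach $v$ to either node with a standard exponential delay. Again every arc is always used, but the two trace distributions are within $\eta$ in total variation.

## 4. Trace complexity of connected graphs

We now take the setting of [1] with a general law. The graph is connected and undirected, each edge being a pair of opposite arcs. The source is uniform and $H=\infty$. All delays have a common distribution $F$ on $(0,\infty)$, whose support has infimum $a$ and supremum $b\le\infty$. Atoms and singular parts are allowed.

Let $\ell^*(n,\Delta)$ be the least number of traces from which some estimator, knowing $F$, recovers every such graph of degree at most $\Delta$ with probability at least $2/3$. Let $c^-(\Delta)$ and $c^+(\Delta)$ be the lower and upper limits of $\ell^*(n,\Delta)/\log n$ as $n\to\infty$.

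Our lower bounds hide edges that shortest paths rarely use, an obstruction familiar from network discovery with exact distances [2]. A *gadget* is a graph with a root and one optional edge, and it must be connected with or without that edge. Its degrees are at most $\Delta$, and that of the root is at most $\Delta-1$. The optional edge is *relevant* if one of its two arcs is used by a cascade started at the root with the edge present.

**Lemma 3.** *Let $\Delta\ge3$, and suppose some gadget's optional edge is relevant with probability at most $\omega<1$. If $\omega>0$, then $c^-(\Delta)\ge1/\log\{1/(1-\omega)\}$. If $\omega=0$, then $\ell^*(n,\Delta)=\Omega(n\log n)$.*

**Proposition 4 (Classification of delay laws).** *For every fixed $\Delta\ge3$,*

$$
\ell^*(n,\Delta)=\begin{cases}\Theta(\log n)&\text{if }b>2a,\\ \Theta(n\log n)&\text{if }b\le2a.\end{cases}
$$

*In the first case, the following hold as $\Delta\to\infty$, with constants depending on $F$.*

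*(i) If $a=0$ and $\limsup_{t\downarrow0}\log F(t/2)/\log F(t)<\infty$, then $c^\pm(\Delta)=\Delta^{\Theta(1)}$.*

*(ii) If $a=0$ and this upper limit is infinite, then $c^+(\Delta)=e^{o(\Delta)}$, but no polynomial bounds $c^-(\Delta)$.*

*(iii) If $a>0$, then $c^\pm(\Delta)=e^{\Theta(\Delta)}$.*

*All the upper bounds are attained by polynomial-time estimators that do not know $F$.*

**Remark 2.** The condition $b>2a$ says that three independent delays violate the triangle inequality with positive probability. The power law of [9] has a positive minimum delay and falls under (iii). For that model, any bound polynomial in $\Delta$ and logarithmic in $n$ must exclude some connected graphs.

## 5. Discussion

We have not determined the optimal polynomial in Proposition 3. Our exponents come from treating all laws at once, and for exponential delays the dependence on $\Delta$ is worse than in [1]. It would be of interest to know how much of this loss is the price of not knowing the law.

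The estimator also relies on exact infection times, particularly when the laws have atoms or singular parts. Measurement error would smooth away such features and could change the classification.

## APPENDIX: PROOFS

### Proof of Lemma 1

Fix $v$. For $w\to v$, let

$$
\Lambda_w(s)=\min\{L,\,-\log(1-F_{wv}(s))\}.
$$

Let $\Lambda_w^\downarrow(s)$ be the value of $\Lambda_w$ at the largest $s'\le s$ with $(w,s')\in\mathcal D_v$, or zero if there is none. Give each stump $(w,s)$ a weight equal to the jump of $\Lambda_w^\downarrow$ at $s$. These weights sum to at most $\Delta L=B$, and we assign the remainder to the zero function. This defines $\theta^*$. We have

$$
K_{\theta^*}(t)=\sum_{w\to v}\Lambda_w^\downarrow(t\wedge H-T^v_w)\ \le\ K^*(t):=\sum_{w\to v}\Lambda_w(t\wedge H-T^v_w)\ \le\ B.
$$

*The pilot sample.* Fix $w\to v$ and write $\tau=\tau_{wv}$. Put

$$
W=\min\Big\{H,\ \min_{x\to v,\ x\ne w}(T^v_x+\tau_{xv})\Big\}-T^v_w,
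$$

with $W=-\infty$ if $T^v_w=\infty$. Then $W$ is independent of $\tau$. For $t\le T_v$, the lag $t\wedge H-T^v_w$ is at most $A=\tau\wedge W$. If $\tau$ is finite and $\tau\le W$, then $T_v-T_w=\tau$ by (2).

For $j\ge1$ let $s_j=\inf\{s:\Lambda_w(s)\ge j\varepsilon\}$. Let $J\le L/\varepsilon$ be the largest $j$ with $s_j<\infty$ and $\mathbb P(A\ge s_j)\ge\varepsilon$, taking $J=0$ if there is none. For $1\le j<J$,

$$
\mathbb P(\tau\ge s_j)\ge e^{-j\varepsilon},\qquad \mathbb P(\tau>s_{j+1})\le e^{-(j+1)\varepsilon}.
$$

By independence,

$$
\begin{aligned}
\mathbb P(s_j\le\tau\le s_{j+1}\le W)
&\ge(1-e^{-\varepsilon})\,\mathbb P(\tau\ge s_j)\,\mathbb P(W\ge s_{j+1})\\
&\ge(1-e^{-\varepsilon})\,\mathbb P(A\ge s_{j+1})\ \ge\ \varepsilon^2/2 .
\end{aligned}
$$

So $\mathcal D_v$ contains a stump $(w,s)$ with $s\in[s_j,s_{j+1}]$, except with probability at most $e^{-m\varepsilon^2/2}=\{\delta/(nm)\}^4$. There are at most $n^2$ arcs, each with at most $L/\varepsilon\le\Delta/\varepsilon^2\le nm$ intervals. Hence all the intervals are hit with probability at least $1-\delta/2$. Fix such a pilot sample.

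If $s<s_{J+1}$, then $\Lambda_w(s)-\Lambda_w^\downarrow(s)\le2\varepsilon$. This is immediate when $s<s_2$. Otherwise $s_j\le s<s_{j+1}$ for some $2\le j\le J$. Then $\Lambda_w(s)<(j+1)\varepsilon$, while the stump in $[s_{j-1},s_j]$ gives $\Lambda_w^\downarrow(s)\ge(j-1)\varepsilon$.

By the definition of $J$, either $s_{J+1}=\infty$ or $\mathbb P(A\ge s_{J+1})<\varepsilon$. Summing over $w$ and using $L\ge1$, we obtain

$$
\mathbb E\sup_{t\le T_v}\{K^*(t)-K_{\theta^*}(t)\}\le\Delta(2+L)\varepsilon\le3B\varepsilon. \tag{11}
$$

*The race.* We have $e^{-\Lambda_w}=\max\{1-F_{wv},\varepsilon/\Delta\}$, so $\sup_t|e^{-K^*(t)}-S(t)|\le\varepsilon$. Generate each $\tau_{wv}$ from a uniform variable by the quantile transform, and replace it by $\infty$ when that variable exceeds $1-\varepsilon/\Delta$. Let $T^*$ be the resulting infection time of $v$. Then $\mathbb P(T^*\ne T_v)\le\varepsilon$.

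Define $\Phi(T)=\operatorname{sgn}(T-\hat T)(K_\theta-K^*)(T\wedge\hat T)$, which is at most $B$ in absolute value. By (6) and (11),

$$
\mathbb E\{g\cdot(\theta-\theta^*)\}\ge\mathbb E\Phi(T_v)-3B\varepsilon\ge\mathbb E\Phi(T^*)-5B\varepsilon.
$$

Condition on $\mathcal G_v$. If $v$ is not the source, $T^*$ and $\hat T$ are independent with survival functions $e^{-K^*}$ and $S_\theta$, and Proposition 1 applies. If $v$ is the source, $K^*=K_\theta=0$ and both sides of (5) vanish. Therefore

$$
\mathbb E\Phi(T^*)\ge\frac1{17}\,\mathbb E\sup_t|S_\theta(t)-e^{-K^*(t)}|^3\ge\frac{R(\theta)-3\varepsilon}{17}.
$$

Since $B\ge1$, the lemma follows. ∎

### Proof of Lemma 2

Let $p=F_{uv}(\beta)$, which we may assume is positive, and let $\alpha=\inf\{s:F_{uv}(s)\ge p/2\}\le\beta$. Then $F_{uv}(s)<p/2$ for $s<\alpha$. By right-continuity and Assumption 1, $F_{xu}(\alpha)\ge p/(2\kappa)$ for every $x\to u$.

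Let $\mathcal H$ be generated by the source and the delays on arcs incident to neither $u$ nor $v$. For $w\notin\{u,v\}$, let $T_w^\circ$ be its infection time when the arcs leaving $u$ and $v$ are deleted. These times are $\mathcal H$-measurable. Put $X^\circ=-\beta$ if $u$ is the source, and $X^\circ=\min_{x\to u,\,x\ne v}T^\circ_x$ otherwise. Define

$$
t^\circ=X^\circ+2\beta,\qquad S^\circ(t)=\prod_{w\to v,\ w\ne u}\{1-F_{wv}(t-T^\circ_w)\}.
$$

Let $Y=S^\circ(t^\circ)$ if $t^\circ<H$, and $Y=0$ otherwise. Let $\mathcal E$ be the event that all three of the following hold:

- every arc incident to $u$ has delay greater than $\beta$;
- $t^\circ<H$;
- $T_w^\circ+\tau_{wv}>t^\circ$ for every $w\to v$ other than $u$.

Let $q$ be the probability of the first condition. By independence, $\mathbb P(\mathcal E\mid\mathcal H)=qY$.

On the event in (9) we have $X^\circ=X_u$. This is clear if $u$ is the source. Otherwise the node attaining $X_u$ is infected strictly before both $u$ and $v$, so its shortest path avoids them. It follows that $t^\circ<T_v\wedge H$ on that event, which implies the other two conditions. Thus

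$$
\rho_{uv}(\beta)\le q\,\mathbb EY. \tag{12}
$$

Fix weights $\theta$ involving no stump of $u$, and write $D=\sup_{t\le T_v}|S_\theta(t)-S(t)|$. We claim that

$$
\mathbb E(D^3\mid\mathcal H)\ge\frac{q\,p^4Y^4}{128\kappa}. \tag{13}
$$

We may assume $Y>0$, so that $v$ is not the source. If $u$ is the source, then on $\mathcal E$ no other node is infected by time $\beta<H$. Hence $S_\theta(\beta)=1$, $S(\beta)=1-p$ and $T_v>\beta$. This gives $\mathbb E(D^3\mid\mathcal H)\ge qYp^3$, and (13) holds.

Otherwise, let $x$ be the node of smallest label that attains $X^\circ$. Form a second configuration by replacing $\tau_{xu}$ with an independent copy $\tau'$, and mark its quantities with primes. Since $x$ is $\mathcal H$-measurable, the two configurations have the same conditional law. The event $\mathcal E\cap\{\tau'\le\alpha\}$ has conditional probability at least $qYp/(2\kappa)$. On this event,

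$$
T^v_u>X^\circ+\beta,\qquad (T^v_u)'=X^\circ+\tau'.
$$

Consider the time $t_1=X^\circ+\tau'+\beta\le t^\circ$. In both configurations, every transmission out of $u$ in the process $T^v$ arrives after $t_1$. So for $w\notin\{u,v\}$, the times $T^v_w$, $(T^v_w)'$ and $T^\circ_w$ agree whenever any of them is at most $t_1$. Consequently $S_\theta(t_1)=S_\theta'(t_1)$. By the third condition in $\mathcal E$, node $v$ is uninfected at $t_1$ in both configurations. Moreover $t_1-T^v_u<\tau'\le\alpha$, and so

$$
S(t_1)-S'(t_1)=S^\circ(t_1)\{F_{uv}(\beta)-F_{uv}(t_1-T^v_u)\}\ge Yp/2.
$$

Thus $D+D'\ge Yp/2$, which gives $D^3+D'^3\ge Y^3p^3/32$. Taking conditional expectations proves (13).

By Jensen's inequality and $q\le1$,

$$
\mathbb ED^3\ge\frac{p^4(q\,\mathbb EY)^4}{128\kappa}.
$$

The lemma now follows from (12). ∎

### Proof of Proposition 2

We use two standard results, both found in [4].

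- Exponential weights with rate $\varepsilon$ on $M$ experts, with losses in $[-1,1]$, has regret at most $\varepsilon^{-1}\log M+\varepsilon m/2$ after $m$ rounds. This is Theorem 2.2 there, rescaled.
- If $m$ adapted variables lie in an interval of length $c$, their average exceeds the average of their conditional means by $x$ with probability at most $e^{-2mx^2/c^2}$. The same holds in the other direction. This is the Hoeffding–Azuma inequality.

Assume $\varepsilon\le1/e$, since otherwise nothing is reported, and fix a pilot sample as in Lemma 1. Consider the run on $\mathcal D_v$, or a run on $\mathcal D_v^{-u}$ for an absent arc $(u,v)$. In both cases the dictionary supports $\theta^*$, so (I) in (8) is at most $6B\varepsilon$.

Since $\log(nm)\le m\varepsilon^2/8$, the regret bound shows that (III) is at most $5B\varepsilon/8$. Since $|\zeta_i|\le B$, term (II) is at most $B\varepsilon$ except with probability $\{\delta/(nm)\}^4$. Each such run then satisfies

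$$
\frac1m\sum_iR(\theta_i)\le130B\varepsilon. \tag{14}
$$

Let $\bar Q_{uv}$ be the average of the conditional means of the terms in $Q_{uv}$. Then $|Q_{uv}-\bar Q_{uv}|\le\varepsilon$ except with probability $2\{\delta/(nm)\}^{16}$. A union bound over at most $n^2$ runs and $n^2$ pairs shows that all these events, together with that of Lemma 1, hold with probability at least $1-\delta$.

We now apply $(x+y)^3\le4(x^3+y^3)$. If $(u,v)$ is absent, (14) holds for both runs, so

$$
Q_{uv}\le1040B\varepsilon+\varepsilon<1100B\varepsilon.
$$

If $(u,v)$ is present, (7) applies to every $\theta_i^{-u}$, and (14) for the full run gives

$$
\gamma_{uv}\le4(\bar Q_{uv}+130B\varepsilon).
$$

Then $Q_{uv}\ge\gamma_{uv}/4-131B\varepsilon$, so the arc is reported whenever $\gamma_{uv}\ge5000B\varepsilon$.

Finally put $y=\Delta/\gamma$ and $\varepsilon_0=c/(y\log2y)$, where $c$ is a small universal constant. Any $\varepsilon\le\varepsilon_0$ satisfies both $\varepsilon\le1/e$ and $5000\Delta\varepsilon\log(\Delta/\varepsilon)\le\gamma$. The inequality $\varepsilon\le\varepsilon_0$ holds once $m$ exceeds a constant multiple of $\varepsilon_0^{-2}\{\log(n/\delta)+\log(1/\varepsilon_0)\}$, and (10) ensures this. ∎

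### Proof of Proposition 3

(a) Suppose $\pi_{uv}\ge\pi$. The maximum of $F_e(s)$ over the arcs $e$ incident to $u$ is continuous in $s$ and vanishes at $0$. Its limit at infinity is at least $\mathbb P(\tau_{uv}<\infty)\ge\pi$. Choose $\beta$ at which this maximum equals $\pi/(4\Delta)$. Assumption 1 gives $F_{uv}(\beta)\ge\pi/(4\kappa\Delta)$.

At most $2\Delta$ arcs are incident to $u$. Hence, with probability at least $\pi/2$, the arc $(u,v)$ is used and all these arcs have delays greater than $\beta$. On that event $T_u\ge X_u+\beta$, whether or not $u$ is the source, and

$$
H\ge T_v=T_u+\tau_{uv}>X_u+2\beta.
$$

Thus $\rho_{uv}(\beta)\ge\pi/2$, and Lemma 2 yields

$$
\gamma_{uv}\ge2^{-19}\,\pi^8\Delta^{-4}\kappa^{-5}.
$$

With this value of $\gamma$, the right side of (10) is at most a constant times

$$
(\kappa\Delta)^{10}\pi^{-16}\log^3(2\kappa\Delta/\pi)\log(n/\delta),
$$

and the claim follows from Proposition 2.

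(b) Couple the cascades on $G$ and $G-e$ by using the same sources and delays. As noted after (1), the traces agree unless $e$ is used. The two samples therefore differ with probability at most $\ell\pi_e$. ∎

### Proof of Lemma 3

Let the gadget have $k$ nodes, and let $\omega_0\le\omega$ be its probability of relevance. Take $M=\lfloor n/(k+1)\rfloor$ copies, arrange the remaining nodes in a path, and join the roots to distinct nodes of the path. Include each optional edge independently with probability $1/2$. Every resulting graph is connected and has degree at most $\Delta$.

For each of $\ell$ cascades, draw the source and the delays on all possible arcs, independently of which edges are included. Call a copy *hidden* if it never contains the source and its internal delays never make its optional edge relevant. This property does not depend on the included edges. A hidden copy is always entered through its root, so adding or removing its optional edge changes no trace.

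Each copy is hidden with probability $x=\{(1-k/n)(1-\omega_0)\}^\ell$. Two given copies are both hidden with probability

$$
\{(1-2k/n)(1-\omega_0)^2\}^\ell\le x^2.
$$

The number of hidden copies thus has mean $Mx$ and variance at most $Mx$. By Chebyshev's inequality, if $Mx>3$ then some copy is hidden with probability greater than $2/3$.

In that case any estimator misjudges the optional edge of the first hidden copy with conditional probability $1/2$. Its overall error probability then exceeds $1/3$. Consequently $\ell^*$ must satisfy

$$
M\{(1-k/n)(1-\omega)\}^{\ell^*}\le3.
$$

Taking logarithms and letting $n\to\infty$ gives both claims. ∎

### Proof of Proposition 4

*Upper bounds.* For any law, the nodes with the smallest positive infection time are neighbours of the source. By symmetry, a given edge is revealed in this way with probability at least $1/(n\Delta)$ in each trace. So $\ell^*=O(n\Delta\log n)$. This is the First-Edge argument of [1].

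Now suppose $F(\beta)>0$ and $F(2\beta)<1$, and fix an edge $\{u,v\}$. With probability at least $\{1-F(2\beta)\}^{4\Delta}$, every arc incident to $u$ or $v$ has delay greater than $2\beta$. On this event, if $X_u\le X_v$, then $v$ is not the source and

$$
T_v>X_v+2\beta\ge X_u+2\beta.
$$

The case $X_v\le X_u$ is symmetric. Hence

$$
\rho_{uv}(\beta)+\rho_{vu}(\beta)\ge\{1-F(2\beta)\}^{4\Delta}.
$$

By Lemma 2 with $\kappa=1$, one of the two arcs has visibility at least $2^{-11}F(\beta)^4\{1-F(2\beta)\}^{16\Delta}$. Report an edge whenever Algorithm 1 reports either of its arcs. Proposition 2 with $\delta=1/3$ gives

$$
c^+(\Delta)\le C\Delta^3F(\beta)^{-12}\{1-F(2\beta)\}^{-48\Delta}. \tag{15}
$$

If $b>2a$, any fixed $\beta\in(a,b/2)$ shows that $c^+(\Delta)$ is finite and at most $e^{O(\Delta)}$. If $a=0$, we may fix $\beta$ arbitrarily small, so $c^+(\Delta)\le e^{o(\Delta)}$.

In case (i) there is a constant $c$ with $F(t/2)\ge F(t)^c$ for all small $t$. Let $s=\inf\{t:F(t)\ge1/\Delta\}$, which is positive and tends to zero as $\Delta\to\infty$. Take $\beta=s/4$. Then $F(2\beta)<1/\Delta$, and $F(\beta)\ge\Delta^{-c^2}$ for large $\Delta$. So (15) is polynomial in $\Delta$.

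*Lower bounds from cliques.* Take a triangle whose optional edge is opposite the root. For some $s>0$, all its delays lie in $[s,2s]$ with positive probability, and then that edge is not relevant. By Lemma 3, $c^-(\Delta)>0$ for every law and every $\Delta\ge3$.

Next take a clique on $\Delta$ nodes, with an optional edge between two nodes other than the root. At most one arc into each node is used. By symmetry, the edge is relevant with probability at most $2/(\Delta-2)$. Lemma 3 gives $c^-(\Delta)\ge(\Delta-2)/4$ for $\Delta\ge6$, which completes (i).

*Lower bounds from twins.* Let $d=\Delta-1$. Take a root $r$, nodes $w_1,\dots,w_d$, and two further nodes $u,v$. Join every $w_i$ to $r$, $u$ and $v$, and let $\{u,v\}$ be optional. Put

$$
D_u=\min_i(\tau_{rw_i}+\tau_{w_iu}),\qquad D_v=\min_i(\tau_{rw_i}+\tau_{w_iv}).
$$

If $(u,v)$ is used, the shortest path to $u$ avoids $v$. Then $T_u=D_u$ and $D_u+\tau_{uv}<D_v$. By symmetry, the probability of relevance satisfies

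$$
\omega_0\le2\,\mathbb P(D_u+\tau_{uv}<D_v).
$$

If $b\le2a$, then almost surely $\tau_{w_iv}\le\tau_{w_iu}+\tau_{uv}$ for every $i$. Thus $\omega_0=0$, and Lemma 3 gives $\ell^*=\Omega(n\log n)$. This completes the dichotomy.

For any $t>0$, the event $D_u+\tau_{uv}<D_v$ forces either $D_v>3t$ or $D_u+\tau_{uv}<3t$. The first has probability at most $\{1-F(3t/2)^2\}^d$. The second requires one of $2d+1$ delays to be smaller than $t$. Therefore

$$
\omega_0\le2\exp\{-dF(3t/2)^2\}+6d\,F(t-). \tag{16}
$$

If $a>0$, take $t=a$. The second term vanishes and $F(3a/2)>0$, so $\omega_0\le e^{-\Omega(\Delta)}$. Lemma 3 then completes (iii).

In case (ii), let $h=-\log F$. The ratio $h(t)/h(3t/2)$ is unbounded as $t\downarrow0$, since a bound $c$ on it would give

$$
h(t/2)\le c^2h(9t/8)\le c^2h(t).
$$

We can therefore choose $t_j\downarrow0$ with $F(t_j)\le p_j^{\,j}$, where $p_j=F(3t_j/2)\to0$. Taking $t=t_j$ and $d=d_j=\lceil p_j^{-3}\rceil$ in (16) gives

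$$
\omega_0\le2e^{-1/p_j}+12p_j^{\,j-3}.
$$

This decays faster than every power of $1/d_j$. By Lemma 3, $c^-(d_j+1)$ grows faster than every polynomial in $d_j$, which completes (ii). ∎
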